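# Markov chain Monte Carlo for Gaussian targets: A partial fraction proof

Claude

*Autonomous unpublished manuscript*

***Abstract*—Langevin algorithms are a standard way to draw samples from a probability distribution, and Gaussian targets are the basic test of their complexity. Yuan, Fan, Wang, Tao and Chen used Lyapunov theory to obtain convergence rates, and the complexity $\widetilde O(\kappa\sqrt d/\epsilon)$, for Langevin Monte Carlo (LMC) and kinetic Langevin Monte Carlo (KLMC) on such targets. We give shorter proofs of both theorems. The stationary covariance is written as a sum of two fractions, of which one is the target covariance and the other is the bias. For LMC this is a single matrix identity. For KLMC it is a scalar identity followed by two elementary inequalities, with no case distinction on the friction. The argument also improves their bound on the KLMC bias by the condition number $\kappa$.**

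***Index Terms*—Linear systems, Lyapunov equations, Sampling.**

## I. Introduction

Many computations in inference and filtering require samples from a distribution $\nu\propto\exp(-f)$ on $\mathbb R^d$. A common Markov chain Monte Carlo method is to discretize the overdamped or underdamped Langevin dynamics. The resulting chain has a biased limit. Its complexity is therefore determined by how fast it approaches that limit and by how far the limit is from $\nu$.

For Gaussian targets both quantities can be computed. The law of LMC is obtained by unrolling the recursion in [2, Example 2] and [3]; see also [4]. For the kinetic scheme, the stationary covariance of a single oscillator is studied in [5], and contraction rates in [6]. Yuan, Fan, Wang, Tao and Chen [1] bound the mean and covariance errors of both algorithms from an arbitrary Gaussian start. The closest later work is by Perbost, Bach and Marion [7]. They derive sharp Wasserstein rates for both chains, started at the origin, from closed forms for the covariance eigenvalues. Beyond Gaussians, Pedrotti and Whalley [8] prove the Wasserstein complexity $\widetilde O(\kappa\sqrt d/\epsilon)$ for LMC with any smooth, strongly convex potential.

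In this work, we reprove the main results of [1]. These are Theorem 2 on LMC, and Theorem 4 on KLMC together with its bias and complexity bounds (34)–(35). We work under the following assumption, which also allows non-Gaussian starts.

*Assumption 1:* The target is $\nu=\mathcal N(m_g,\Sigma_g)$, where $H:=\Sigma_g^{-1}$ satisfies $\alpha\mathbb I\preceq H\preceq\beta\mathbb I$ with $\alpha>0$. The initial state has finite second moments and is independent of the noise.

**Main Contributions:** For LMC, one partial fraction identity replaces the Kronecker vectorization, eigendecomposition and trace computation of [1]. It also avoids the series in [2], [3]. Those arguments were already short, so the saving here is modest.

The larger saving is for KLMC. To bound the bias, [1] forms a residual matrix, transforms it to an eigenbasis, computes three blocks and estimates each of them. We instead use the fact that the continuous and discrete Lyapunov equations have the same right-hand side. In the eigenbasis, their solutions differ entrywise by a scalar factor, which is bounded once for all entries. Solving a Lyapunov equation entrywise in an eigenbasis is classical [9, Ch. 5], and the basis and weighted norm are those of [1]. Our contribution is the comparison (10)–(11), which removes the block computations. None of the cited results is used in the proofs.

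**Notation:** We write $\kappa=\beta/\alpha$, $S^*$ for the conjugate transpose, $\|S\|$ for the operator norm and $\|S\|_F$ for the Frobenius norm. We use $\|ASB\|_F\le\|A\|\|S\|_F\|B\|$, and $\|S\|_F\le\sqrt d\,\|S\|$ for $d\times d$ matrices. The symbol $\widetilde O$ hides constants and a logarithmic factor $\ell$, given explicitly below.

## II. Sampling with overdamped Langevin

### A. The overdamped dynamics

Under Assumption 1, the overdamped Langevin dynamics is
$$\mathrm dX_t=-H(X_t-m_g)\,\mathrm dt+\sqrt2\,\mathrm dW_t,$$
where $W_t$ is a standard Wiener process. Its stationary law is $\nu$, so any bias comes from discretization.

### B. Langevin Monte Carlo

Let $\eta>0$ be the stepsize and $M=\mathbb I-\eta H$. LMC is the Euler scheme
$$X_{k+1}-m_g=M(X_k-m_g)+\sqrt{2\eta}\,\xi_k,\qquad \xi_k\overset{\rm iid}{\sim}\mathcal N(0,\mathbb I).$$
The mean and covariance of $X_k$ therefore satisfy
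$$m_{k+1}-m_g=M(m_k-m_g),\qquad \Sigma_{k+1}=M\Sigma_kM+2\eta\mathbb I.\tag{1}$$
The next result contains [1, Theorem 2], whose proof assumes $\eta<1/\beta$.

**Theorem 1 (Rate and complexity of LMC)** *Under Assumption 1, let $0<\eta\le2/(\alpha+\beta)$. Then $\Sigma_k$ converges to the unique stationary covariance $\Sigma_s$ of* (1)*, and*
$$\|m_k-m_g\|_2^2\le(1-\eta\alpha)^{2k}\|m_0-m_g\|_2^2,\tag{2a}$$
$$\|\Sigma_k-\Sigma_g\|_F\le(1-\eta\alpha)^{2k}\|\Sigma_0-\Sigma_s\|_F+\frac{\sqrt d\,\eta}{2-\eta\beta}.\tag{2b}$$
*Moreover, let $\epsilon\in(0,\sqrt d]$ and $\eta=c\epsilon/(\beta\sqrt d)$ for a fixed $c\in(0,1/2]$. Then $\alpha\|\Sigma_k-\Sigma_g\|_F\le\epsilon$ after $\widetilde O(\kappa\sqrt d/\epsilon)$ iterations.*

*Proof:* The stepsize condition gives $\|M\|\le1-\eta\alpha<1$ and $\mathbb I+M\succeq(2-\eta\beta)\mathbb I\succ0$. The matrix $\Sigma_s:=2\eta(\mathbb I-M^2)^{-1}$ commutes with $M$, so it is a fixed point of (1). By partial fractions,
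$$\Sigma_s=\eta(\mathbb I-M)^{-1}+\eta(\mathbb I+M)^{-1}=\Sigma_g+\eta(\mathbb I+M)^{-1}.$$
Hence $m_k-m_g=M^k(m_0-m_g)$ and
$$\Sigma_k-\Sigma_g=M^k(\Sigma_0-\Sigma_s)M^k+\eta(\mathbb I+M)^{-1}.\tag{3}$$
Thus $\Sigma_k\to\Sigma_s$ from every start, and taking norms gives (2).

For the complexity, the stated stepsize satisfies
$$\eta\le\min\{1/\beta,\ \epsilon/(2\alpha\sqrt d)\},\tag{4}$$
so $\alpha\|\Sigma_s-\Sigma_g\|_F\le\epsilon/2$. Put $\ell=\log(1+2\alpha\|\Sigma_0-\Sigma_g\|_F/\epsilon)$. The triangle inequality gives $\alpha\|\Sigma_0-\Sigma_s\|_F\le e^\ell\epsilon/2$, and so
$$\alpha\|\Sigma_k-\Sigma_g\|_F\le\big(e^{\ell-2\eta\alpha k}+1\big)\epsilon/2.$$
This is at most $\epsilon$ once $k\ge\ell/(2\eta\alpha)=\kappa\sqrt d\,\ell/(2c\epsilon)$. ∎

*Remark 1:* The largest stepsize allowed by (4) needs only $k\ge\max\{\kappa/2,\sqrt d/\epsilon\}\,\ell$. This count is already implicit in (2b) as stated in [1]. It concerns the covariance error, not the Wasserstein distance.

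## III. Sampling with underdamped Langevin

The drift matrix is now no longer symmetric, so we carry out the splitting entry by entry.

### A. The underdamped dynamics

Fix $\gamma,u>0$, let $v_t$ be the velocity, and set $Z_t=(X_t-m_g,v_t)$. The underdamped Langevin dynamics is $\mathrm dZ_t=-GZ_t\,\mathrm dt+\sqrt{2D}\,\mathrm dW_t$ on $\mathbb R^{2d}$, where
$$G=\begin{pmatrix}0&-\mathbb I\\uH&\gamma\mathbb I\end{pmatrix},\qquad D=\begin{pmatrix}0&0\\0&\gamma u\mathbb I\end{pmatrix}.$$
The target for $(X_t,v_t)$ has mean $\widetilde m_g=(m_g,0)$ and covariance $\widetilde\Sigma_g=\operatorname{diag}(\Sigma_g,u\mathbb I)$. Since $G\widetilde\Sigma_g=u\begin{pmatrix}0&-\mathbb I\\\mathbb I&\gamma\mathbb I\end{pmatrix}$, we have
$$G\widetilde\Sigma_g+\widetilde\Sigma_gG^T=2D.\tag{5}$$

As in [1], the following condition is needed to define the weighted norm.

*Assumption 2:* No eigenvalue $\lambda$ of $H$ satisfies $\gamma^2=4u\lambda$.

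Let $e$ run through an orthonormal eigenbasis of $H$, with $He=\lambda e$. The two roots of
$$g^2-\gamma g+u\lambda=0\tag{6}$$
are distinct and have positive real parts. Each root $g$ is an eigenvalue of $G$ with eigenvector $(e,-ge)$. These $2d$ vectors are the columns of the matrix $V$ in [1, (16)], and $V^{-1}GV=\operatorname{diag}(g_1,\dots,g_{2d})$.

For a real symmetric matrix $S$, write $S'=V^{-1}S(V^{-1})^*$. The norms weighted by $P=(VV^*)^{-1}$ are
$$\|z\|_P=\|V^{-1}z\|_2,\qquad \|S\|_P=\operatorname{Tr}(SPSP)^{1/2}=\|S'\|_F.\tag{7}$$
Remark 3 discusses this convention. We also define $L,\zeta>0$ by
$$\frac1L=\min_i\Re\frac1{g_i},\qquad \zeta=\min_i\frac{\Re g_i}{|g_i|}.$$
When all the $g_i$ are real, $L=\max_ig_i$ and $\zeta=1$.

### B. Kinetic Langevin Monte Carlo

Theorem 4 of [1] concerns the Euler scheme [1, (22)]. With $M=\mathbb I-\eta G$, it reads $Z_{k+1}=MZ_k+\xi_k$, where $\xi_k\overset{\rm iid}{\sim}\mathcal N(0,2\eta D)$. The mean and covariance of $(X_k,v_k)$ satisfy
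$$m_{k+1}-\widetilde m_g=M(m_k-\widetilde m_g),\qquad\Sigma_{k+1}=M\Sigma_kM^T+2\eta D.\tag{8}$$
Let $r_d=\max_i|1-\eta g_i|$, which is the rate in [1]. Because $|1-\eta g|^2=1-\eta|g|^2\big(2\Re(1/g)-\eta\big)$, we have $r_d<1$ exactly when $\eta L<2$.

**Theorem 2 (Rate and bias of KLMC)** *Under Assumptions 1 and 2, suppose $r_d<1$. Then $\Sigma_k$ converges to the unique stationary covariance $\Sigma_s$ of* (8)*, and*
$$\|m_k-\widetilde m_g\|_P^2\le r_d^{2k}\|m_0-\widetilde m_g\|_P^2,\tag{9a}$$
$$\|\Sigma_k-\widetilde\Sigma_g\|_P\le r_d^{2k}\|\Sigma_0-\Sigma_s\|_P+\|\Sigma_s-\widetilde\Sigma_g\|_P,\tag{9b}$$
$$\|\Sigma_s-\widetilde\Sigma_g\|_P\le\frac{\eta\,\|D\|_P}{\zeta^2(2-\eta L)}.\tag{9c}$$

*Proof:* Each step multiplies the $i$-th coordinate of $V^{-1}(m_k-\widetilde m_g)$ by $1-\eta g_i$. This gives (9a).

Fix $i,j$, and put $s=g_i+\bar g_j$ and $p=g_i\bar g_j$. Since $G^T=G^*$, equations (5) and (8) become
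$$s\,(\widetilde\Sigma_g')_{ij}=2D'_{ij},\qquad (\Sigma_{k+1}')_{ij}=(1-\eta s+\eta^2p)(\Sigma_k')_{ij}+2\eta D'_{ij}.$$
The multiplier equals $(1-\eta g_i)(1-\eta\bar g_j)$, so its modulus is at most $r_d^2$. Every entry thus contracts to its fixed point at this rate, and the triangle inequality gives (9b).

The fixed point splits as
$$(\Sigma_s')_{ij}=\frac{2D'_{ij}}{s-\eta p}=\frac{2D'_{ij}}{s}+2\eta D'_{ij}\,\frac{p/s^2}{1-\eta p/s},\tag{10}$$
and the first term is $(\widetilde\Sigma_g')_{ij}$. By the inequality of arithmetic and geometric means and the definitions of $\zeta$ and $L$,
$$|s|\ge\Re g_i+\Re g_j\ge2\zeta\sqrt{|p|},\qquad \Big|\frac sp\Big|\ge\Re\frac1{g_i}+\Re\frac1{g_j}\ge\frac2L.\tag{11}$$
So the second term in (10) has modulus at most $\eta|D'_{ij}|/\big(\zeta^2(2-\eta L)\big)$. Summing squares over $i,j$ gives (9c). ∎

Inequalities (9a) and (9b) are [1, Theorem 4]. Inequality (9c) replaces the computation [1, (29)–(33)], and holds whatever the signs of the numbers $\gamma^2-4u\lambda$.

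*Remark 2:* The proof never uses the block form of $G$. With $G=H$, $D=\mathbb I$ and $V$ orthogonal, it recovers the bias term in (2b) with the same constant. In that setting (9c) is an equality when $H=\beta\mathbb I$.

### C. Example

We now take the parameters for which [1] states its KLMC complexity.

*Proposition 1:* Under Assumption 1, let $\gamma=2$, $u=1/(2\beta)$ and $t_*=\sqrt{1-1/(2\kappa)}$. If $0<\eta\le1/(1+t_*)$, then
$$r_d\le1-\eta(1-t_*)\le1-\frac{\eta}{4\kappa},\qquad\|\Sigma_s-\widetilde\Sigma_g\|_P\le\frac{3\sqrt d\,\eta}{\beta}.\tag{12}$$
Moreover, let $\epsilon\in(0,1]$ and $\eta=c\epsilon/\sqrt d$ for a fixed $c\in(0,1/6]$. Then $\alpha\|\Sigma_k-\widetilde\Sigma_g\|_P\le\epsilon$ after $\widetilde O(\kappa\sqrt d/\epsilon)$ iterations. The same complexity holds for the Frobenius norm.

*Proof:* The roots of (6) are $1\pm t$, where $t=\sqrt{1-\lambda/(2\beta)}\in[1/\sqrt2,t_*]$. Hence Assumption 2 holds, $\zeta=1$ and $\eta L\le1$. The bound on $r_d$ follows.

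Up to orthogonal factors, $V$ is a direct sum of the blocks $\begin{pmatrix}1&1\\t-1&-t-1\end{pmatrix}$. The two squared singular values of such a block have sum $4+2t^2\le6$ and product $4t^2\ge2$, so they lie in $[1/3,6]$. Therefore
$$\tfrac16\mathbb I\preceq P\preceq3\mathbb I,\qquad \tfrac16\|S\|_F\le\|S\|_P\le3\|S\|_F.\tag{13}$$
Since $\|D\|_F=\sqrt d/\beta$, inequality (9c) gives the bias bound in (12).

For the complexity, the stated stepsize satisfies
$$\eta\le\min\{1/2,\ \kappa\epsilon/(6\sqrt d)\},\tag{14}$$
so (12) applies and $\alpha\|\Sigma_s-\widetilde\Sigma_g\|_P\le\epsilon/2$. Put $\ell=\log(1+2\alpha\|\Sigma_0-\widetilde\Sigma_g\|_P/\epsilon)$. As in Theorem 1, inequality (9b) gives
$$\alpha\|\Sigma_k-\widetilde\Sigma_g\|_P\le\big(e^{\ell-\eta k/(2\kappa)}+1\big)\epsilon/2.$$
This is at most $\epsilon$ once $k\ge2\kappa\ell/\eta=2\kappa\sqrt d\,\ell/(c\epsilon)$. For the Frobenius norm, replace $\epsilon$ by $\epsilon/6$ and use (13). ∎

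Compared with the bound $O(\sqrt d\,\eta/\alpha)$ in [1, (34)], the bias bound in (12) is smaller by a factor of order $\kappa$. As a result, the largest stepsize allowed by (14) needs only $k\ge\max\{4\kappa,12\sqrt d/\epsilon\}\,\ell$, which is $\widetilde O(\kappa+\sqrt d/\epsilon)$. Wasserstein bounds with a similar additive term $\kappa$ appear in [7].

*Remark 3:* The matrix norm (7) is the one with which [1] computes, both in the proof of its Theorem 3 and on the right of its equation (32). The notation paragraph of [1] instead writes $\|PS\|_F$. This is a different norm, and (9b) is false for it.

To see this, take $d=1$, $H=1$, $u=2$, $\gamma=3$ and $\eta=1/2$. Then $r_d=1/2$, $P=\begin{pmatrix}5&3\\3&2\end{pmatrix}$, and $M$ maps $z=(1,0)^T$ to $(1,-1)^T$. Let $\Sigma_0=\Sigma_s+\tau zz^T$ and $k=1$. As $\tau\to\infty$, the left side would grow like $\sqrt{10}\,\tau$ and the right side only like $\sqrt{34}\,\tau/4$.

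The bias and complexity bounds of Proposition 1 hold under either convention up to absolute constants, since (13) gives $\|PS\|_F\le18\|S\|_P$.

## IV. Conclusion

We have reproved the LMC and KLMC theorems of [1] by splitting the stationary covariance into the target and a remainder. For KLMC, the remainder is bounded entrywise by the noise covariance. This removes the block computations, treats real and complex modes together, and saves a factor $\kappa$ in the bias. The argument relies on the linearity of the drift and does not address non-Gaussian targets.
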